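# Beyond the 1/n Barrier: Tapered History-Driven Targets for Nearly Exponential MCMC on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The history-driven target (HDT) of Hu, Ma and Eun (2025) divides the asymptotic covariance of a graph sampler by $2\alpha+1$, where $\alpha$ is the repellence strength. Its error remains of order $n^{-1/2}$, and its analysis assumes that the iterates are stable. A recent self-avoiding walk reaches $\sqrt{\log n}/n$, and no equally weighted average can beat $1/n$. We run HDT in stages, halving the sample weight and doubling the repellence from one stage to the next. The weights depend only on time. For reversible and non-reversible base samplers, the weighted average attains error $e^{-cn/\log n}$ with high probability, and a second schedule gives mean square error $e^{-c\sqrt n}$. A central limit theorem holds at these scales. Its one-stage case is the theorem of Hu, Ma and Eun, with the stability assumption replaced by a checkable condition on the sampler. For Metropolis–Hastings we obtain bounds with universal constants on every graph. Both rates are optimal, up to the constant in the exponent, among accept–reject samplers with non-increasing deterministic weights.

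## 1. Introduction

Random walks estimate averages over a network using only local information. A walker on a finite set $\mathcal X$ produces states $X_1,\dots,X_n$, and a time average of $f(X_k)$ estimates the mean of $f$ under a target $\mu$. For a Markov chain the error is typically of order $n^{-1/2}$. A walker that remembers its visits can do better, because it can correct its own past imbalance.

### 1.1 Recent Advances in History-Dependent Sampling

The self-repellent random walk of Doshi et al. (2023) tilts a reversible kernel towards under-visited neighbors. Hu et al. (2025) moved the tilt into the target. Their HDT algorithm runs a base sampler with target

$$\pi_i[x]\propto\mu_i(x_i/\mu_i)^{-\alpha},\tag{1}$$

where $x$ is the current empirical measure. Their Theorem 3.3 states that $x_n\to\mu$ almost surely and

$$\sqrt n\,(x_n-\mu)\Rightarrow\mathcal N\big(0,\;V^{\rm base}/(2\alpha+1)\big).\tag{2}$$

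Score-repellent Monte Carlo (Hu et al., 2026a,b) extends the approach to general state spaces without improving on the rate $n^{-1/2}$.

Faster rates are known when the walker has access to whole rows of the transition matrix. The true self-avoiding walk of Ding and Anantharam (2026) keeps a counter on each edge and has error $O(\sqrt{\log n}/n)$ almost surely. Deterministic rotor walks reach $O(1/n)$ (Holroyd and Propp, 2010).

### 1.2 Limitations of Existing Guarantees

**The $1/n$ barrier.** With equal weights, each discrepancy $n(x_n(i)-\mu_i)$ changes by at least $\min_j\mu_j$ at every step. No sampler can therefore have error $o(1/n)$.

**Stability.** Hu et al. (2025) assume that the iterates stay inside the simplex, and suggest truncation to enforce this. Fort et al. (2018) prove stability for a related power-law bias, but need proposals that connect every pair of states.

**Dependence on the graph.** The limit (2) does not say how long the walk must run on a given graph.

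*How accurate can a time average of HDT samples be, and after how many steps?*

### 1.3 Approach and Contributions

We keep the target (1) and one counter per node. We change the amount added to a counter and the exponent $\alpha$, following a fixed schedule.

1. **Nearly exponential convergence.** We prove concentration and a central limit theorem (CLT) at scales down to $e^{-cn/\log n}$ (Theorem 3.2, Corollary 3.3).
2. **No assumption on the iterates.** The one-stage case proves (2) for the unmodified HDT algorithm with Metropolis–Hastings (MH) or multiple-try Metropolis (MTM). Any other base sampler is covered by capping the tilt.
3. **Explicit bounds.** On $N$ nodes, tapered HDT with MH reaches relative error $\varepsilon$ at every node in about $\sqrt N\,t_{\rm com}\log(1/\varepsilon)$ steps. Here $t_{\rm com}$ is the largest commute time of the base chain (Theorem 3.4).
4. **Matching lower bounds.** The dependence on accuracy and confidence is optimal in a class containing every history-dependent acceptance rule (Theorem 3.5).

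Several ingredients have precedents. Hu et al. (2024) use weighted empirical measures, with non-decreasing weights, for self-repellent walks. Wang and Landau (2001) halve their increments, without strengthening the feedback. Correcting coarse errors with geometrically finer increments is the principle of beta-encoders (Daubechies et al., 2006). Exponential convergence is known for adaptive importance sampling, whose weights depend on the path (Kollman et al., 1999).

Our proofs use the Poisson equation as in Benveniste et al. (1990) and a multiplicative martingale of the type used by Donsker and Varadhan (1975). They also use potentials of monotonically changing networks, as in Amir et al. (2020).

## 2. Preliminaries

**Basic notation.** Let $N=|\mathcal X|\ge2$ and let $\Sigma$ be the probability simplex on $\mathcal X$. The target $\mu$ satisfies $\mu_*=\min_i\mu_i>0$ and is known through a multiple $\tilde\mu$. Operations on vectors are coordinatewise. We write $\mu(v)=\sum_i\mu_iv_i$, $\|v\|=\max_i|v_i|$ and $\operatorname{osc}v=\max v-\min v$. For positive $\nu,\nu'\in\Sigma$, put $D(\nu,\nu')=\operatorname{osc}\log(\nu/\nu')$. Then $\|\log(\nu/\nu')\|\le D(\nu,\nu')$.

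**Base samplers.** To include lifted chains, a sampler moves on a finite set $\mathcal Z$ equipped with a map $z\mapsto\bar z\in\mathcal X$. For each positive $\nu\in\Sigma$ it supplies an irreducible kernel $P^\nu$ whose stationary law $\hat\nu$ has image $\nu$. We assume that $\nu\mapsto P^\nu$ is locally Lipschitz, a property also used in the proof of (2). Reversibility is not required.

Write $P=P^\mu$, and let $V^{\rm base}$ be the asymptotic covariance of its empirical measure on $\mathcal X$. If $\mu(\phi)=0$ and $(h-Ph)(z)=\phi(\bar z)$, the standard martingale formula reads

$$\phi^TV^{\rm base}\phi=\hat\mu\big(Ph^2-(Ph)^2\big).\tag{3}$$

**Two examples.** The *MH sampler* uses an irreducible proposal $Q$ with symmetric support. It has $\nu_iP^\nu_{ij}=\min\{\nu_iQ_{ij},\nu_jQ_{ji}\}$ for $i\ne j$.

The *holding sampler* starts from any irreducible chain $P$ that targets $\mu$, and slows it down:

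$$P^\nu=I+\operatorname{diag}\big(g_{\bar z}/\|g\|\big)(P-I),\qquad g=\mu/\nu.$$

Its stationary law is $\hat\nu(z)=\hat\mu(z)/g_{\bar z}$.

## 3. Main Results

### 3.1 Design of the Tapered Target

Fix $\alpha>0$, a stage length $m$, a number $S\ge0$ of refinements, and a cap $K\in(1,\infty]$. The run has $n=(S+1)m$ steps. Put

$$\beta_0=\alpha+1,\qquad\beta_s=2^{s+3}\beta_0\quad(s\ge1).$$

Stage $s$ consists of the steps $sm<k\le(s+1)m$. For these steps set $w_k=2^{-s}$ and $\alpha_k=\beta_s-1$.

> **Algorithm 1: Tapered HDT**
>
> Choose $Z_0$ and deterministic initial counts $0<\tilde x_0(i)\le C_f2^{-S}$, where $C_f$ is a fixed constant. For $k=1,\dots,n$:
>
> 1. With $g=(\tilde x_{k-1}/\tilde\mu)^{\alpha_k}$, let $\pi_k(i)\propto\tilde\mu_i/\max\{g_i,\|g\|/K\}$.
> 2. Draw $Z_k\sim P^{\pi_k}(Z_{k-1},\cdot)$ and put $X_k=\bar Z_k$.
> 3. Set $\tilde x_k=\tilde x_{k-1}+w_k\delta_{X_k}$.
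>
> **Output:** $\hat x_n=\sum_kw_k\delta_{X_k}\big/\sum_kw_k$.

We write $W_k=\sum_i\tilde x_k(i)$, which is deterministic, and $x_k=\tilde x_k/W_k$. For $S=0$ and $K=\infty$, this is exactly the algorithm of Hu et al. (2025).

Errors from earlier stages remain in the counters, and later stages correct them with finer increments. The product of weight and repellence stays bounded, so the target continues to move slowly.

With MH and $K=\infty$, a step reads two counters, as in HDT. The cap and the holding sampler also use $\max_i\tilde x(i)/\tilde\mu_i$, which can be maintained in constant time because counts only increase. With $\tilde x_0(i)=2^{-S}\min\{1,\tilde\mu_i/\tilde\mu_{X_0}\}$, the initial maximum is attained at $X_0$.

Our only further hypothesis concerns the sampler.

**Condition R.** There are $L,p>0$ such that, for all positive $\nu,\nu'$ within $D$-distance $\log K$ of $\mu$:

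- **(R1)** $\max_z\|P^\nu(z,\cdot)-P^{\nu'}(z,\cdot)\|_1\le L\,D(\nu,\nu')$.
- **(R2)** $\sum_{z\in A,\,z'\notin A}\hat\nu(z)P^\nu(z,z')\ge p\min_i\nu_i$ whenever $\emptyset\ne A\subsetneq\mathcal Z$.

**Lemma 3.1.** *If $K<\infty$, every base sampler satisfies Condition R. If $K=\infty$, it holds for MH, for holding samplers, and for the MTM sampler with square-root weights used by Hu et al. (2025).*

The proof is in Appendix A.

**Remark 3.1.** Some condition is necessary when $K=\infty$. Let $P^\nu$ take an MH step with probability $\frac12\min_i\nu_i$ and otherwise stay put. Take $S=0$ and $\alpha=2$. After $k$ steps at the initial state, the probability of leaving is $O(k^{-2})$, so with positive probability the walker never moves. Yet every $x_k$ lies in the interior of $\Sigma$.

### 3.2 Performance of Tapered HDT

Define the deterministic quantities

$$\omega_k=\frac{w_k}{W_{k-1}}\prod_{j=k}^n\Big(\frac{W_{j-1}}{W_j}\Big)^{\alpha_j+1},\qquad\sigma_n^2=\sum_{k=1}^n\omega_k^2.$$

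**Theorem 3.2 (Ergodicity, concentration and CLT).** *Assume Condition R. There are $c,C>0$, depending only on the sampler, $\mu$, $\alpha$, $K$ and $C_f$, with the following properties.*

*(a) If $S=0$, then almost surely $\hat x_n\to\mu$ and the cap is eventually inactive.*

*(b) For all $S\ge0$ and $1\le\Lambda\le cm$,*

$$\mathbb P\Big(\|\hat x_n/\mu-1\|>C\,2^{-S}\sqrt{\Lambda/m}\Big)\le C\big(e^{-\Lambda}+Se^{-cm}\big).$$

*(c) If $m\to\infty$ and $S=S(m)$ satisfies $Se^{-cm}\to0$, then*

$$\sigma_n^{-1}(\hat x_n-\mu)\Rightarrow\mathcal N(0,V^{\rm base}),\qquad\sigma_n\asymp2^{-S}/\sqrt m.$$

*For $S=0$, we have $\sigma_n^2\sim1/((2\alpha+1)n)$.*

The proof is in Appendices B and C. The case $S=0$ is (2). Each further stage costs $m$ steps and gains one binary digit.

**Corollary 3.3.** *Assume Condition R. For suitable constants $c',C'>0$ and all large budgets $n$:*

*(i) With $m=\lfloor\sqrt n\rfloor$ and $S=m-1$, the output satisfies $\mathbb E\|\hat x-\mu\|_1^2\le e^{-c'\sqrt n}$.*

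*(ii) With $m=\lceil C'\log n\rceil$ and $S=\lfloor n/m\rfloor-1$, it satisfies $\|\hat x-\mu\|_1\le e^{-c'n/\log n}$ with probability at least $1-n^{-2}$.*

*The CLT holds for both schedules. Moreover, for $\ell=\log(1/\varepsilon)\ge2$ and $\delta\in(0,1)$, a run of $O(\ell\log(\ell/\delta))$ steps gives $\|\hat x-\mu\|_1\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Part (b) with $\Lambda=cm$ gives error $O(2^{-S})$ outside an event of probability $C(S+1)e^{-cm}$. Since $\|\hat x-\mu\|_1\le2$ always, (i) and (ii) follow. Both schedules satisfy the hypothesis of (c). For the last claim take $S\asymp\ell$ and $m\asymp\log(\ell/\delta)$. ∎

Schedule (i) requires no knowledge of the graph, the target or the sampler.

### 3.3 Explicit Dependence on the Graph

Suppose $\mathcal Z=\mathcal X$. Let $t_{\rm com}=\max_{i,j}(\mathbb E_i\tau_j+\mathbb E_j\tau_i)$, where $\tau_j$ is the hitting time of $j$ under $P$.

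**Theorem 3.4.** *Let $K=\infty$ and $C_f=1$. Put $\gamma=\sqrt N$ for MH, and $\gamma=1$ for the holding sampler of any irreducible chain on $\mathcal X$. For $\delta\in(0,1)$, let $\Lambda=\log(N^2(S+1)/\delta)$. There is a universal constant $C_0$ such that, if*

$$m\ge C_0(\alpha+1)\,t_{\rm com}(\gamma+\Lambda),$$

*then from every initial state, with probability at least $1-\delta$,*

$$\max_i\Big|\frac{\hat x_n(i)}{\mu_i}-1\Big|\le C_0\,2^{-S}\left(\sqrt{\frac{t_{\rm com}\Lambda}{(2\alpha+1)m}}+\frac{\gamma\,t_{\rm com}}m\right).$$

The proof is in Appendix D. For $S=0$, this is a finite-time form of (2) for the original algorithm, including the factor $2\alpha+1$. With $\alpha=1$, relative error $\varepsilon=e^{-\ell}$ costs

$$O\big(t_{\rm com}\,\ell\,(\gamma+\log(N\ell/\delta))\big)$$

steps. We do not know whether the factor $\sqrt N$ is necessary for MH.

### 3.4 Optimality of the Rates

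The following bounds concern arbitrary adapted processes, which may know $\mu$ and use unlimited memory.

**Theorem 3.5.** *Let $(X_k)_{k\ge0}$ be adapted to $(\mathcal F_k)$, and let $\hat x=\sum_{k=1}^nw_k\delta_{X_k}$ with deterministic weights summing to one. Let $q\in(0,1)$, and suppose $\mathbb P(\|\hat x-\mu\|_1>\varepsilon)\le\delta$.*

*(a) Suppose $w_1\ge\dots\ge w_n\ge0$. Suppose also that two disjoint nonempty sets $A_1,A_2$ satisfy $\mathbb P(X_{k+1}\in A_r\mid\mathcal F_k)\ge q$ on $\{X_k\in A_r\}$. If $\delta\le q/4$ and $\ell_*:=\log_2(\mu_*/(6\varepsilon))\ge4$, then*

$$n\ge\frac{\ell_*\log(\ell_*/\delta)}{10\log(e/q)}.$$

*(b) Let the weights be arbitrary real numbers. Suppose each $i$ has a partner $i'\ne i$ such that $\mathbb P(X_{k+1}=j\mid\mathcal F_k)\ge q$ whenever $X_k,j\in\{i,i'\}$. If $J:=\lfloor\log_3(1/\varepsilon)\rfloor\ge1$, then $\delta\ge q^{\lceil n/J\rceil}$.*

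The proof is in Appendix E. Part (a) covers every lazy sampler. On a graph with two disjoint edges, it also covers every rule for accepting or rejecting proposals from $Q$: take $A_1,A_2$ to be those edges. In this class the optimal number of steps is therefore $\Theta(\ell\log(\ell/\delta))$, and tapered HDT attains it. Part (b) covers lazy MH with any capped history-dependent target.

By Markov's inequality, mean square error at most $\varepsilon^3$ allows $\delta=\varepsilon$. In both classes, the mean square error is therefore at least $e^{-C\sqrt n}$.

## 4. Conclusion

Tapering takes HDT from error $n^{-1/2}$ to $e^{-cn/\log n}$, with the same number of target evaluations per step and a limiting covariance still proportional to $V^{\rm base}$.

The fast rates concern a weighted time average, as any rate beyond $1/n$ must. The accumulated visit weights need $O(S+\log m)$ bits per node. The restriction to weights fixed in advance also matters: with path-dependent weights, a walker that has covered the graph can output $\mu$ exactly. Our results are theoretical and, like (2), concern runs long enough to visit every node. They leave open the behavior of shorter runs and of limited-memory variants.

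## Appendix A. Proof of Lemma 3.1

For $K<\infty$, the targets form a compact subset of the interior of $\Sigma$. Local Lipschitz continuity gives (R1). Each flow in (R2) is positive and continuous in $\nu$, hence bounded below.

Now let $K=\infty$. The MH acceptance probability is 1-Lipschitz in $\log(\nu_j/\nu_i)$, which gives (R1). Also $\nu_iP^\nu_{ij}\ge\min\{Q_{ij},Q_{ji}\}\min\nu$, which gives (R2).

For MTM, fix the candidates and reference points. The selection and acceptance probabilities are at most one, and their logarithms are Lipschitz for $D$. This gives (R1). For each edge $(i,j)$, there is a fixed positive probability that all candidates equal $j$ and all reference points equal $i$. The acceptance probability is then that of MH, which gives (R2).

For a holding sampler, $\log(g_i/\|g\|)$ is nonpositive and 1-Lipschitz for $D$. For $z\ne z'$, the flow is $\hat\mu(z)P(z,z')/\|g\|\ge\hat\mu(z)P(z,z')\min\nu$. ∎

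## Appendix B. Analysis of a Single Stage

We treat two settings together. In both, $\eta=\log\min\{K,2\}$.

- In the *general setting* of Theorem 3.2, let $\mathcal C=\{g>0:\operatorname{osc}\log g\le\eta\}$.
- In the *explicit setting* of Theorem 3.4, let $\mathcal C$ consist of all positive vectors.

The cap is inactive on $\mathcal C$. For $g\in\mathcal C$, let $P_g$ be the kernel with target proportional to $\mu/g$. For $i\ne j$, the function

$$f_g^{ij}(z)=\frac{g_i}{\mu_i}\mathbf 1\{\bar z=i\}-\frac{g_j}{\mu_j}\mathbf 1\{\bar z=j\}$$

has stationary mean zero under $P_g$. Let $h_g^{ij}$ be the solution of $h-P_gh=f_g^{ij}$ with $\min h=0$.

We will also use the following identity. If $H_y(z)=\mathbb E_z\tau_y$ under $P^\nu$, the return-time formula gives

$$(I-P^\nu)H_y=1-\mathbf 1_y/\hat\nu(y).\tag{4}$$

**Lemma B.1.** *There are $B\ge R\ge1/\mu_*$ such that, for all $i\ne j$ and all $g_0\le\dots\le g_k$ in $\mathcal C$,*

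$$\|h^{ij}_{g_k}\|\le R\|g_k\|,\qquad\sum_{l=1}^k\|h^{ij}_{g_l}-h^{ij}_{g_{l-1}}\|\le B\|g_k\|.$$

*In the explicit setting, one can take $R=t_{\rm com}$ and $B=\gamma t_{\rm com}$.*

*Proof.* **General setting.** The map $g\mapsto h_g^{ij}$ is positively homogeneous of degree one. It is locally Lipschitz, because the stationary law and fundamental matrix depend smoothly on an irreducible kernel. Hence it is Lipschitz on the compact set $\{g\in\mathcal C:1\le\|g\|\le4\}$. By scaling and convexity it is Lipschitz on $\mathcal C$. Finally, monotonicity gives $\sum_l\|g_l-g_{l-1}\|\le N\|g_k\|$.

In the two remaining cases, $t_{\rm com}\ge1/\mu_*$ by the return-time formula.

**Holding sampler.** Here $h^{ij}_g=\|g\|h^{ij}_{\mathbf 1}$. By (4), $h^{ij}_{\mathbf 1}$ equals $H_j-H_i$ up to a constant. The latter takes values in $[-\mathbb E_j\tau_i,\mathbb E_i\tau_j]$, and both bounds follow.

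**MH.** Let $\mathcal L_g$ be the graph Laplacian with conductances

$$c_{xy}(g)=\min\{\mu_xQ_{xy}/g_x,\;\mu_yQ_{yx}/g_y\}.$$

The Poisson equation becomes $\mathcal L_gh=\mathbf 1_i-\mathbf 1_j$. Delete row and column $j$ of $\mathcal L_g$, invert, and extend by zero to obtain $G_g$. By the maximum principle, $h^{ij}_g=G_g(\cdot,i)$, with values in $[0,G_g(i,i)]$.

The entry $G_{\mathbf 1}(x,x)$ is the effective resistance between $x$ and $j$ for the conductances $\mu_yP_{yz}$. It equals their commute time (Levin and Peres, 2017, Chapter 10). Since $c_{xy}(g)\ge c_{xy}(\mathbf 1)/\|g\|$, we get $G_g(x,x)\le t_{\rm com}\|g\|$. This proves the first bound.

The conductances decrease as $g$ increases, so $E_l=G_{g_l}-G_{g_{l-1}}$ is positive semidefinite. Thus $|E_l(x,i)|^2\le E_l(i,i)\operatorname{tr}E_l$ for every $x$. Cauchy–Schwarz and telescoping give

$$\sum_l\|E_l(\cdot,i)\|\le\sqrt{G_{g_k}(i,i)\operatorname{tr}G_{g_k}}\le\sqrt N\,t_{\rm com}\|g_k\|.\qquad∎$$

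**Segments.** Consider $M$ consecutive steps within stage $s$, and condition on the past. Re-index time as $l=0,\dots,M$, and put

$$\beta=\beta_s,\quad a=\beta-1,\quad u_l=2^s\tilde x_l/\mu,\quad g_l=u_l^a,\quad t_l=\mu(u_l)=t_0+l,\quad t=t_M.$$

The vectors $g_l$ increase, and the numbers $t_l$ are deterministic. Define

$$A_k(i)=\sum_{l<k}g_l(i)\mathbf 1\{X_l=i\}/\mu_i.$$

The same sum over $1\le l\le k$ is an upper Riemann sum of mesh $1/\mu_i$ for $\int_{u_0(i)}^{u_k(i)}v^a\,dv$. Its excess is at most $(g_k(i)-g_0(i))/\mu_i$. Accounting for the two end terms gives

$$\Big|A_k(i)-\frac{u_k(i)^\beta-u_0(i)^\beta}\beta\Big|\le\frac{g_k(i)}{\mu_i}\le B\|g_k\|.\tag{5}$$

Set $\Delta_l=\beta\operatorname{osc}\log u_l$ and $\Gamma_l=t_l^{-\beta}\operatorname{osc}u_l^\beta$. Since $\min u_l\le t_l\le\max u_l$, we have $1-e^{-\Delta_l}\le\Gamma_l\le e^{\Delta_l}-1$. Hence

$$\Delta_l\le\tfrac12\implies\Gamma_l\le\tfrac32\Delta_l,\qquad\Gamma_l\le\tfrac12\implies\Delta_l\le\tfrac32\Gamma_l.\tag{6}$$

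**Lemma B.2.** *Let $\Lambda\ge1$ and $\theta=\sqrt{\beta R\Lambda/t}+\beta B/t$. Suppose $\theta\le1/26$ and $\operatorname{osc}u_0^\beta\le t^\beta/2$. With probability at least $1-N^2e^{-\Lambda}$, every $k\le M$ with $g_0,\dots,g_k\in\mathcal C$ satisfies*

$$\operatorname{osc}u_k^\beta\le\operatorname{osc}u_0^\beta+13\theta t^\beta.$$

*Proof.* Fix $i\ne j$. Write $f_l,h_l,P_l$ for the objects associated with $g_l$. Put $\lambda=\sqrt{\beta\Lambda/(Rt^{a+\beta})}$ and $\varphi_l=1+\lambda h_l$. The process

$$\mathcal M_k=\prod_{l<k}\frac{\varphi_l(Z_{l+1})}{P_l\varphi_l(Z_l)},$$

stopped when $g_k$ leaves $\mathcal C$, is a positive martingale of mean one. By the maximal inequality, $\log\mathcal M_k\le\Lambda$ for all $k$ and all pairs $(i,j)$, outside an event of probability $N^2e^{-\Lambda}$.

Suppose $g_0,\dots,g_k\in\mathcal C$. Summation by parts and Lemma B.1 give

$$\sum_{l<k}\log\frac{\varphi_l(Z_{l+1})}{\varphi_l(Z_l)}=\log\frac{\varphi_k(Z_k)}{\varphi_0(Z_0)}-\sum_{l=1}^k\log\frac{\varphi_l(Z_l)}{\varphi_{l-1}(Z_l)}\ge-2\lambda B\|g_k\|.$$

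Since $P_l\varphi_l=\varphi_l-\lambda f_l$ and $h_l\ge0$, we also have

$$\log\frac{\varphi_l}{P_l\varphi_l}\ge\frac{\lambda f_l}{1+\lambda h_l}\ge\lambda f_l-\lambda^2h_lf_l^+.$$

Evaluating this at $Z_l$, summing, and adding the previous bound yields

$$A_k(i)-A_k(j)\le\Lambda/\lambda+2B\|g_k\|+\lambda R\|g_k\|A_k(i).\tag{7}$$

We now use induction on $k$, the case $k=0$ being trivial. The claim at $k-1$ and the bound $\min u_{k-1}\le t$ imply $\|u_{k-1}\|^\beta\le2t^\beta$. One step adds at most $1/\mu_*\le B$ to a coordinate. Therefore

$$\|u_k\|^\beta\le2e^\theta t^\beta\le3t^\beta,\qquad\|g_k\|\le3t^a.$$

By (5), $\beta A_k(i)\le4t^\beta$. Combining (5) and (7),

$$\operatorname{osc}u_k^\beta-\operatorname{osc}u_0^\beta\le\frac{\beta\Lambda}\lambda+12\beta Bt^a+12\lambda Rt^{a+\beta}\le13\theta t^\beta.\qquad∎$$

For $s\ge0$, define the rescaled error at the end of stage $s$ by

$$d_s=2^{s+3}\beta_0\,D(x_{(s+1)m},\mu).$$

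Let $\theta_*=\eta/300$ in the explicit setting, and $\theta_*=\eta e^{-8\beta_0}/40$ in the general setting.

**Lemma B.3.** *Let $W_0\le m$, $s\ge1$ and $\Lambda_s\ge1$. Suppose*

$$\theta_s:=\sqrt{8\beta_0R\Lambda_s/m}+8\beta_0B/m\le\theta_*.$$

*On $\{d_{s-1}\le\eta/10\}$, with conditional probability at least $1-N^2e^{-\Lambda_s}$, we have $g_l\in\mathcal C$ throughout stage $s$ and*

$$d_s\le d_{s-1}/3+20\theta_s\le\eta/10.$$

*In the general setting, the same event gives $\Delta_l\le5d_{s-1}+20e^{8\beta_0}\theta_s$ throughout the stage.*

*Proof.* Take the whole stage as the segment. Then $2^sm\le t_0\le t\le3\cdot2^sm$ and $t=t_0+m$. Consequently $\theta\le\theta_s$ and

$$e^{-8\beta_0}\le\rho_s:=(t_0/t)^{\beta_s}\le e^{-8/3}<1/14.\tag{8}$$

Also $\Delta_0=2d_{s-1}$, so $g_0\in\mathcal C$ and $\Gamma_0\le3d_{s-1}<1/2$. We work on the event of Lemma B.2.

In the general setting, suppose $g_0,\dots,g_l\in\mathcal C$. Then

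$$\Gamma_l\le3d_{s-1}+13e^{8\beta_0}\theta_s<1/2.$$

One step increases $\Delta_l$ by at most $\beta/(\mu_*t_l)\le\theta_s$. By (6),

$$\Delta_{l+1}\le5d_{s-1}+20e^{8\beta_0}\theta_s\le\eta.$$

Thus $g_{l+1}\in\mathcal C$, and by induction the whole stage lies in $\mathcal C$. In the explicit setting this is automatic.

In both settings, it follows that $\Gamma_m\le3\rho_sd_{s-1}+13\theta_s<1/2$. Now use $d_s=\Delta_m\le\frac32\Gamma_m$ and (8). ∎

Finally, the identity $\hat x_n-x_n=(W_0x_n-\tilde x_0)/(W_n-W_0)$ bounds the effect of the initial counts:

$$\|(\hat x_n-x_n)/\mu\|\le\frac{C_f2^{-S}}m\big(N\|x_n/\mu\|+1/\mu_*\big).\tag{9}$$

## Appendix C. Proof of Theorem 3.2

All constants below are uniform in $m$, $S$, $Z_0$ and the admissible initial counts.

### C.1 Ergodicity

Let stage $0$ run indefinitely, with $\beta=\alpha+1$, $u_k=\tilde x_k/\mu$ and $t_k=W_k$. We prove that, for every $\eta'>0$,

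$$\mathbb P\big(D(x_k,\mu)>\eta'\big)\le C_{\eta'}e^{-c_{\eta'}k}.\tag{10}$$

Part (a) then follows from the Borel–Cantelli lemma and (9).

**Step 1: a Lyapunov function.** Put

$$F(u)=\mu(u^\beta)^{1/\beta},\qquad\psi_u=(u/F(u))^\alpha,\qquad Y_k=F(u_k)-t_k.$$

Then $\|\psi_u\|\le1/\mu_*$ and $0\le Y_k\le t_k/\mu_*$. Monotonicity and convexity of $F$ give

$$-1\le Y_k-Y_{k-1}\le\psi_{u_k}(X_k)-1.\tag{11}$$

Fix $\zeta>0$. On the compact set $\{x\in\Sigma:F(x/\mu)\ge1+\zeta\}$, the strict form of Jensen's inequality gives $\mu(\psi_{x/\mu})\le1-3\kappa$ for some $\kappa>0$.

Let $\nu=\pi_{k+1}$. The ratio $\nu_i/\mu_i$ is a non-increasing function of $u_k(i)$, while $\psi_{u_k}(i)$ is an increasing one. Chebyshev's association inequality therefore gives

$$\nu(\psi_{u_k})\le\mu(\psi_{u_k})\le1-3\kappa\quad\text{on }\{Y_k\ge\zeta t_k\}.\tag{12}$$

**Step 2: averaging under a frozen kernel.** Let $H=H_y$ be a hitting-time function of $P^\nu$. Its ordered values have a gap of at least $\|H\|/|\mathcal Z|$. Applying (4) and then (R2) across that gap,

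$$\|H\|\ge\hat\nu(H)=\tfrac12\sum_{z,z'}\hat\nu(z)P^\nu(z,z')\big(H(z)-H(z')\big)^2\ge\frac{p\min\nu}{2|\mathcal Z|^2}\|H\|^2.$$

Identity (4) also gives $\sum_{l=1}^T(P^\nu)^l(z,y)\le\hat\nu(y)(T+\|H\|)$. From the formula for $\pi_{k+1}$,

$$\nu(\psi_{u_k})/\min\nu\le\|\psi_{u_k}\|/\mu_*\le\mu_*^{-2}.$$

Hence a chain $(Z_l')$ with the fixed kernel $P^\nu$ satisfies, from any starting state,

$$\mathbb E\sum_{l=1}^T\psi_{u_k}(\bar Z_l')\le T\nu(\psi_{u_k})+C_1,\qquad C_1=\frac{2|\mathcal Z|^2}{p\mu_*^2}.\tag{13}$$

**Step 3: comparison with the walker.** Choose integers $T\ge C_1/\kappa$ and $M_0\ge L\alpha T^2/(\kappa\mu_*)$. Call a step *low* if it lands on a state whose previous count is below $M_0$. There are at most $NM_0$ low steps in the whole run. Let $\chi_k$ indicate that one of the steps $k+1,\dots,k+T$ is low.

Before the first low step of this block, every log-count has increased by at most $T/M_0$. The target is then within $D$-distance $\alpha T/M_0$ of $\nu$. By (R1), the walker can be coupled to $(Z_l')$ until that step or the end of the block, with failure probability at most $L\alpha T^2/M_0\le\kappa\mu_*$.

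The map $x\mapsto\psi_{x/\mu}$ is uniformly continuous on $\Sigma$. Thus there is a deterministic $k_1$ such that $\|\psi_{u_{k+l}}-\psi_{u_k}\|\le\kappa$ for $k\ge k_1$ and $l\le T$. For such $k$, on $\{Y_k\ge\zeta t_k\}$, (12) and (13) yield

$$\mathbb E\Big[(1-\chi_k)\sum_{l=1}^T\psi_{u_{k+l}}(X_{k+l})\,\Big|\,\mathcal F_k\Big]\le(1-3\kappa)T+3\kappa T=T.$$

By (11), the variables

$$U_k=\big(Y_{k+T}-Y_k-T\chi_k/\mu_*\big)\mathbf 1\{Y_k\ge\zeta t_k\}$$

are bounded and satisfy $\mathbb E[U_k\mid\mathcal F_k]\le0$ for $k\ge k_1$.

**Step 4: the tail bound.** Fix a large time $r$, and consider the grid $r,r-T,\dots$ down to $k_1$. At the earliest grid time, $Y\le\zeta t_r$. Suppose $Y_r>3\zeta t_r$, and let $k$ be the last grid time with $Y_k\le\zeta t_r$. Then

$$U_{k+T}+U_{k+2T}+\dots+U_{r-T}\ge2\zeta t_r-(NM_0+1)T/\mu_*\ge\zeta r.$$

Azuma's inequality and a union bound over $k$ give $\mathbb P(F(x_r/\mu)>1+3\zeta)\le re^{-cr}$. The continuous function $x\mapsto F(x/\mu)$ has its unique minimum on $\Sigma$ at $\mu$, with value one. Taking $\zeta$ small proves (10). ∎

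### C.2 Concentration

Let $1\le\Lambda\le cm$, with $c$ sufficiently small. In particular, $W_0\le m$.

By (10), we can choose $k_0=\lceil C_2\Lambda\rceil<m$ such that $g_k\in\mathcal C$ for all $k_0\le k\le m$, outside an event of probability $Ce^{-\Lambda}$. Deterministically,

$$\operatorname{osc}u_{k_0}^{\beta_0}\le(W_{k_0}/\mu_*)^{\beta_0}\le(C\Lambda/m)W_m^{\beta_0}.$$

Apply Lemma B.2 to the rest of stage $0$. Together with (6), it gives $d_0\le C\sqrt{\Lambda/m}\le\eta/10$, outside a further event of probability $N^2e^{-\Lambda}$.

Next apply Lemma B.3 successively, with $\Lambda_s=\min\{\Lambda+S-s,cm\}$. The total failure probability is at most $C(e^{-\Lambda}+Se^{-cm})$. On the remaining event $\mathcal E$,

$$d_s\le3^{-s}d_0+20\sum_{r=1}^s3^{r-s}\theta_r\le C\sqrt{\frac{\Lambda+S-s}m}.\tag{14}$$

The last bound also holds, with a larger $C$, for every $\Delta_l$ in stage $s\ge1$. Taking $s=S$ and using (9) proves (b). ∎

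### C.3 CLT

Take $\Lambda=m^{1/4}$, so that $\mathbb P(\mathcal E)\to1$. Fix $\phi$ with $\mu(\phi)=0$, and set

$$h_g=\sum_{i\ne j}\mu_i\mu_j\phi_ih_g^{ij}.$$

Then $(h_g-P_gh_g)(z)=\phi(\bar z)g_{\bar z}$. With $\hat g_k=(x_{k-1}/\mu)^{\alpha_k}$, define

$$\xi_k=h_{\hat g_k}(Z_k)-P_{\hat g_k}h_{\hat g_k}(Z_{k-1})\quad\text{if }\hat g_k\in\mathcal C,$$

and $\xi_k=0$ otherwise. These are martingale differences. They are uniformly bounded, because $\hat g_k\in\mathcal C$ implies $\|\hat g_k\|\le2$.

**Step 1: linearization.** Consider a segment on which $g_l\in\mathcal C$. Multiply the difference estimated in (5) by $\mu_i\phi_i$ and sum over $i$. The Poisson equation, summation by parts and Lemma B.1 give, in the segment's indexing,

$$\frac{\mu(\phi u_M^\beta)-\mu(\phi u_0^\beta)}\beta=\sum_{l<M}t_l^a\xi_{l+1}+O(t^a).\tag{15}$$

If $\Delta_l\le1$, Taylor expansion in $\log(u_l/t_l)$ gives

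$$\frac{\mu(\phi u_l^\beta)}{\beta t_l^\beta}=\phi^Tx_l+O(\Delta_l^2/\beta).$$

Let $e_s=\phi^Tx_{(s+1)m}$. Divide (15) by $t^\beta$ and use (14). On $\mathcal E$, for $s\ge1$,

$$e_s=\rho_se_{s-1}+\sum_{l<m}t_l^at^{-\beta}\xi_{sm+l+1}+O\Big(2^{-s}\frac{\Lambda+S-s}m\Big).$$

For $s=0$, the same formula holds without the first term. To see this, apply (15) from time $k_0$. After division by $t^\beta$, the initial value and the first $k_0$ martingale terms each contribute $O(\Lambda/m)$.

Iterating the recursion and using $\rho_s<1/14$, we obtain on $\mathcal E$

$$\phi^Tx_n=\sum_{k=1}^n\omega_k\xi_k+O(2^{-S}m^{-3/4}).\tag{16}$$

**Step 2: the normalization.** Within stage $s$, the coefficients $\omega_k$ increase and are at most $7^{s-S}2^{-S}/m$. In the second half of the last stage they are at least a constant times $2^{-S}/m$. For $S\ge1$ this follows from (8). For $S=0$ it follows from $\omega_k=W_{k-1}^\alpha/W_n^{\alpha+1}$, which also gives $\sigma_n^2\sim1/((2\alpha+1)n)$.

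Thus $\sigma_n\asymp2^{-S}/\sqrt m$. The numbers $p_k=\omega_k^2/\sigma_n^2$ sum to one and satisfy

$$p_k\le C\,49^{s-S}/m\quad\text{in stage }s,\qquad\sum_k|p_{k+1}-p_k|=O(1/m).\tag{17}$$

**Step 3: conditional variances.** Let $r_k=\min\{1,\|\hat g_k-1\|\}$. Then $\sum_kp_kr_k\to0$ in probability. This follows from (17), using (10) in stage $0$ and the bound on $\Delta_l$ in later stages.

Put $v=Ph_{\mathbf 1}^2-(Ph_{\mathbf 1})^2$. By Lipschitz continuity, the kernel at step $k$ is $P+O(r_k)$, and

$$\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]=v(Z_{k-1})+O(r_k).$$

Both estimates remain true when $\hat g_k\notin\mathcal C$, because $r_k$ is then bounded below.

Solve $\Phi-P\Phi=v-\hat\mu(v)$. Then

$$v(Z_{k-1})-\hat\mu(v)=\Phi(Z_{k-1})-\Phi(Z_k)+\xi_k'+O(r_k),$$

where the $\xi_k'$ are bounded martingale differences. Multiply by $p_k$ and sum. By (17), the differences of $\Phi$ contribute $O(1/m)$, and the martingale has variance $O(1/m)$. Using (3), we conclude that

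$$\sum_kp_k\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]\to\phi^TV^{\rm base}\phi\quad\text{in probability}.$$

The martingale CLT states that, if the differences in an array are bounded by constants tending to zero and their conditional variances sum in probability to a constant $\sigma^2$, then the row sums converge to $\mathcal N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). It applies to $\omega_k\xi_k/\sigma_n$.

The errors in (9) and (16) are $o(\sigma_n)$. Constant vectors annihilate both $\hat x_n-\mu$ and $V^{\rm base}$, so the Cramér–Wold device proves (c). ∎

## Appendix D. Proof of Theorem 3.4

Work in the explicit setting, with $R=t_{\rm com}$ and $B=\gamma t_{\rm com}$. Put

$$\bar\theta=\sqrt{8\beta_0R\Lambda/m}+8\beta_0B/m.$$

For a sufficiently large universal $C_0$, we have $168\bar\theta\le\eta/10$. Also $W_0\le N\le1/\mu_*\le R\le m$.

In stage $0$, we have $t\ge m$ and $\operatorname{osc}u_0^{\beta_0}\le\mu_*^{-\beta_0}\le\bar\theta t^{\beta_0}$. Lemma B.2 gives $\Gamma_m\le14\bar\theta$. By (6), $d_0=8\Delta_m\le168\bar\theta$.

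Lemma B.3 with $\Lambda_s=\Lambda$ preserves the bound $d_s\le168\bar\theta$ at every later stage. The total failure probability is at most $(S+1)N^2e^{-\Lambda}=\delta$. Outside that event,

$$D(x_n,\mu)\le21\cdot2^{-S}\bar\theta/\beta_0<1.$$

The right side of (9) is then at most $4\cdot2^{-S}t_{\rm com}/m$. Since $2\beta_0\ge2\alpha+1$, the theorem follows. ∎

## Appendix E. Proof of Theorem 3.5

The notation here is independent of Appendices B–D. Put $w_k=0$ for $k>n$, and call the event $\|\hat x-\mu\|_1\le\varepsilon$ *success*.

### E.1 Non-Increasing Weights

Define

$$T_k=3\varepsilon+\sum_{l>k}w_l,\qquad b_k(r)=\mu(A_r)+\varepsilon-\sum_{l=1}^kw_l\mathbf 1\{X_l\in A_r\}.$$

On success, $b_k(r)\ge0$ and $b_k(1)+b_k(2)\le T_k$ for all $k$.

Call a time $1\le k\le n$ *$d$-critical* if, for some $r$, we have $X_k\in A_r$ and $b_k(r)<T_k-T_{k+d}$. From such a time, staying in $A_r$ until $\min\{k+d,n\}$ forces failure. This has conditional probability at least $q^d$. Stopping at the first critical time gives

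$$\mathbb P(\text{some time is }d\text{-critical})\le\delta q^{-d}.\tag{18}$$

Let $\mathcal G$ be the event of success with no 1-critical time. Then $\mathbb P(\mathcal G)\ge1-\delta-\delta/q\ge1/2$.

**Step 1: the remaining weight cannot drop abruptly.** Let $k_0\ge1$ be the first time with $T_{k_0}\le\mu_*$. Work on $\mathcal G$ and take $k_0\le k\le n$. Since $b_k(r)\le T_k<b_0(r)$, each $A_r$ has a last visit at some time $1\le l\le k$. That visit is not 1-critical, so

$$b_k(r)=b_l(r)\ge w_{l+1}\ge w_{k+1}.\tag{19}$$

For at least one $r$ we have $l<k$, and therefore $w_k\le b_k(r)\le T_k$. Because $\mathcal G$ is nonempty, the deterministic inequality $T_{k-1}\le2T_k$ holds for all $k\ge k_0$. In particular,

$$T_{k_0}>\mu_*/2,\qquad\log_2(T_{k_0}/T_n)\ge\ell_*,\qquad n\ge\ell_*.$$

**Step 2: there are many critical times.** Put $d=\lceil4n/\ell_*\rceil$, so that $4\le d\le5n/\ell_*$. Cover $[k_0,n]$ by at most $\ell_*/2$ consecutive blocks $[k,k+d]$. Call a block *steep* if $T_{k+d}<T_k/2$. A steep block lowers $\log_2T$ by at most $d$, and any other block lowers it by at most one. Hence at least $\ell_*/(2d)$ blocks are steep.

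On $\mathcal G$, consider a steep block starting at $k$. Choose $r$ with $b_k(r)\le T_k/2$, and let $l\le k$ be the last visit to $A_r$. Since the weights do not increase,

$$b_l(r)\le T_k/2<T_k-T_{k+d}\le T_l-T_{l+d}.$$

Thus $l$ is $d$-critical. Moreover, (19) gives $b_l(r)\ge w_{k+1}>T_k/(2d)$, so $T_k\in[2b_l(r),2d\,b_l(r))$.

The value of $T_k$ more than halves between the starts of successive steep blocks. At most $1+\log_2d\le d$ of them can therefore produce the same $l$. On $\mathcal G$, there are at least $\ell_*/(2d^2)$ distinct $d$-critical times.

**Step 3: conclusion.** Select the first $d$-critical time, then the first one at least $d$ steps later, and so on. These are stopping times, and on $\mathcal G$ there are at least $\ell_*/(2d^3)$ of them. Each is followed, with conditional probability at least $q^d$, by a run of at most $d$ steps that forces failure. Hence

$$\tfrac12\le\mathbb P(\mathcal G)\le\exp\big(-q^d\ell_*/(2d^3)\big),$$

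which gives $\ell_*\le2d^3q^{-d}$. Since a $d$-critical time exists on $\mathcal G$, (18) also gives $1/\delta\le2q^{-d}$. Therefore

$$\log(\ell_*/\delta)\le\log(4d^3q^{-2d})\le2d\log(e/q)\le10\,(n/\ell_*)\log(e/q).\qquad∎$$

### E.2 Arbitrary Weights

Now put $T_k=\varepsilon+\sum_{l>k}|w_l|$ and $d=\lceil n/J\rceil$. Since $T_0/T_n>3^J$, some deterministic $k$ satisfies $T_k>3T_{k+d}$.

Condition on $\mathcal F_k$, and let $i=X_k$. Consider two continuations for $k<l\le\min\{k+d,n\}$. The first is at $i$ when $w_l>0$ and at $i'$ otherwise. The second makes the opposite choices. Each has conditional probability at least $q^d$.

Their contributions to $\hat x(i)$ differ by

$$T_k-T_{k+d}>2T_{k+d}\ge2\varepsilon+\sum_{l>k+d}|w_l|.$$

The contribution of all later steps lies in a fixed interval of length $\sum_{l>k+d}|w_l|$. At least one of the two continuations therefore forces failure, and $\delta\ge q^d$. ∎
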